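# The Price of a Handful of Seeds in Percolation Graph Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Percolation algorithms match two correlated networks by growing outward from seed pairs. Kazemi, Hassani and Grossglauser showed that they need far fewer seeds when some errors are allowed. We determine how far this exchange can go in their model $G(n,p;t,s)$, with $t,s$ constant, for algorithms that learn the graphs only by reading the adjacency lists of the node pairs they use.

Let $a_c=1/(2nt^2p^2s^4)$. For $n^{-1}\ll p\ll n^{-1/2}$, any such algorithm that has $a$ random seeds, uses at most $w$ wrong pairs and correctly matches a constant fraction of the nodes must satisfy
$$a+ts\,w\ge(1-o(1))\,a_c,$$
whatever its running time. For $(\log n)^{20}\le np\le n^{1/6-\delta}$, this bound is attained for every $1\le a\le a_c$ by an algorithm that irrevocably matches every pair it reads. In particular, one seed suffices. The algorithm takes polynomial time if $a\ge n^{1/3}$, and subexponential time otherwise.

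## 1. INTRODUCTION

Graph matching asks for the hidden correspondence between the nodes of two correlated graphs. A percolation graph matching (PGM) algorithm starts from known pairs, called seeds. It repeatedly selects a pair, reads the neighbours of its two nodes, and uses them as evidence for further pairs.

Kazemi, Hassani and Grossglauser [9] observed that errors can substitute for seeds. Their algorithm NoisySeeds succeeds from $(1+\epsilon)a_c$ seeds with $o(a_c)$ errors when $n^{-1}\ll p\le n^{-5/6-\delta}$. Their algorithms ExpandOnce and ExpandWhenStuck deliberately use many wrong pairs, and in experiments they need only a few seeds.

This leaves two questions. Could a cleverer rule beat $a_c$ without more errors? And how many wrong pairs does it take to replace one seed? A threshold for one particular rule answers neither. We therefore allow every rule, and keep only the way in which PGM accesses the graphs.

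**Our Contributions:**

- For $n^{-1}\ll p\ll n^{-1/2}$, a wrong pair is worth at most $ts$ seeds to any algorithm with this access (Theorem 1). Hence the threshold $a_c$ of [9] is optimal, constant included, among all such algorithms that use $o(a_c)$ wrong pairs.
- For $n^{-1}\ll p\le n^{-5/6-\delta}$, the rate $ts$ is attained, even if every pair used must stay in the output (Theorem 2). This needs either a constant multiple of $a_c/(np)$ seeds, or a single seed and $np\ge(\log n)^{20}$.

Under the assumptions of Theorem 2, the least possible number of errors is therefore
$$\frac{a_c-a}{ts}+o(a_c).\tag{1}$$

Section 2 discusses earlier work, and Section 3 gives the model and the algorithm. Sections 4 and 5 prove the two theorems. Section 6 concludes.

## 2. RELATED WORK

Yartseva and Grossglauser [13] found the seed threshold of the rule that matches a pair once it has $r\ge4$ marks. They used the analysis of bootstrap percolation by Janson, Łuczak, Turova and Vallier [7]. The paper [9] treats $r=2$, partial overlap and wrong seeds, and Yu, Xu and Lin [14] study partially correct seeds in denser graphs. These results concern particular algorithms. We know of no earlier lower bound for all PGM rules. Gamarnik, Rácz and Schoenbach [5] prove limits on online algorithms for a different task, finding common induced subgraphs of independent graphs.

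Fewer seeds suffice when the graphs can be inspected freely. Mossel and Xu [12] use large neighbourhoods. Seedless matching is possible down to an information threshold [3], and is efficient in several regimes [4, 11]. These methods read neighbourhoods before identifying them, which is what our model charges for. Theorem 2 sets no seed record among such methods. Its content is that the bound of Theorem 1 is exact, down to one seed.

We borrow several ideas. The table of independent marks is from [7]. Exponential tail bounds for bootstrap percolation appear in [1, 2, 8], and [1, 2] combine them with a union bound over small sets. Our expansion step is that of ExpandOnce [9]. Identifying nodes by long paths to seeds, and enumerating possible seeds, both appear in [12]; the latter goes back to [10].

## 3. MODEL AND ALGORITHMS

### 3.1 Notation

Let $G\sim G(n,p)$ have node set $[n]$. Independently for $i=1,2$, the set $V_i$ keeps each node with probability $t$, and $G_i$ keeps each edge of $G$ inside $V_i$ with probability $s$. The constants $t,s\in(0,1]$ are fixed. Let $H$ be the graph of common edges on $V_0=V_1\cap V_2$. Neighbourhoods in $G,G_i,H$ are written $\Gamma,\Gamma_i,\Gamma_H$. Put
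$$d=np,\quad D=dts,\quad \rho=ts,\quad N=nt^2,\quad q=ps^2,\quad \lambda=Nq=\rho D .$$
Then $a_c=N/(2\lambda^2)=\Theta(n/d^2)$.

A pair $[u,v]\in V_1\times V_2$ is *correct* if $u=v$, and *wrong* otherwise. As in [9], $\Lambda$ and $\Psi$ count the correct and wrong pairs of a set. The $a$ seeds form a uniformly random set of correct pairs. "W.h.p." means with probability tending to one, and $Z\lesssim f$ means that $Z/f$ is bounded in probability.

The *closure* of $A\subseteq V_0$ is obtained by repeatedly adding nodes that have two $H$-neighbours in the current set.

Suppose that we explore a binomial random graph by exposing all node pairs at $y_1$, then at $y_2$, and so on, with each $y_k$ chosen from what is already exposed. Let $I_k(z)$ indicate the edge $y_kz$. If $z\in\{y_1,\dots,y_k\}$, or the exploration has ended, let $I_k(z)$ be a fresh coin with the same bias instead. These variables are independent [7]. We call them the *table* of the exploration, with rows $z$ and columns $k$.

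### 3.2 Probing Algorithms

The nodes of each $G_i$ receive the names $1,\dots,|V_i|$ by independent uniform bijections. An algorithm is given the parameters, the sizes $|V_i|$ and the names of the seeds.

A *probe* of $[u,v]$ returns the names in $\Gamma_1(u)$ and in $\Gamma_2(v)$. A **probing algorithm** probes the seeds, then probes any pairs it likes, adaptively, and finally outputs a matching $\mathcal M$. Let $\mathcal Z$ be the set of probed pairs. Randomness and computation are unlimited, and a node may occur in many probes. The algorithm is **committed** if $\mathcal M=\mathcal Z$, so that every probe is an irrevocable match.

The algorithm of [13], and NoisySeeds and ExpandOnce run from correct seeds, are probing algorithms in which $\mathcal Z$ is the set of used pairs. So is ExpandWhenStuck without its degree tie-break. In our model, looking up a degree requires a probe.

### 3.3 The OpenAndGrow Algorithm

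To *open* sets $B_1\subseteq V_1$ and $B_2\subseteq V_2$, we match their unmatched nodes to each other arbitrarily. Any left over are matched to the unmatched nodes with the smallest names in the other graph. This reveals the neighbours of both sets at a cost of at most $\max(|B_1|,|B_2|)$ errors. Balls are opened one level at a time.

Fix $\epsilon\in(0,1)$ and let $k=\lceil(a_c-a+\epsilon a_c)/\lambda\rceil$.

**Algorithm 1: OpenAndGrow**

1. Match the seeds.
2. Choose a matching $\mathcal P$ of $k$ *pilot* pairs. If $a\ge3a_c/\lambda$, take $k$ random seeds. Otherwise use Ignite (Section 5.3).
3. Open the nodes of $\mathcal P$. Then open $F_1=\bigcup\Gamma_1(x)$ and $F_2=\bigcup\Gamma_2(x')$, with unions over $[x,x']\in\mathcal P$. Let $\mathcal C$ consist of the seeds and of $\mathcal C_{\mathcal P}=\bigcup\Gamma_1(x)\times\Gamma_2(x')$.
4. Say that $\mathcal C$ *supports* $[u,v]$ if it contains $[i,j]$ and $[i',j']$ with distinct $i,i'\in\Gamma_1(u)$ and distinct $j,j'\in\Gamma_2(v)$. For $R=\lceil\sqrt{\log d}\,\rceil$ rounds, choose a maximal matching of supported pairs of unmatched nodes, match it, and add it to $\mathcal C$.

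This algorithm is committed. A correct pilot costs about $D$ errors and puts about $\lambda=\rho D$ correct pairs into $\mathcal C$, which explains the rate $\rho$.

## 4. A LOWER BOUND FOR ALL PROBING ALGORITHMS

**THEOREM 1.** *Fix $\epsilon>0$ and let $n^{-1}\ll p\ll n^{-1/2}$. Suppose the integers $a,w\ge0$ satisfy $a+\rho w\le(1-\epsilon)a_c$. For every probing algorithm, w.h.p. either $\Psi(\mathcal Z)>w$, or both $\Lambda(\mathcal Z)<2a_c$ and $\Lambda(\mathcal M)\le n/\sqrt d$.*

### 4.1 Sketch of the Proof

We follow the set $U$ of nodes whose lists have been read in both graphs. Up to rare exceptions, a node joins $U$ in one of two ways. Either it has two $H$-neighbours in $U$, or it is found by reading many indistinguishable neighbours of one "heavy" node. The second way yields at most about $\rho$ nodes per wrong probe.

These nodes are chosen adaptively, so they cannot be treated as random seeds. We show that they lie in a set described by $o(a_c)$ bits. For a fixed description, percolation has probability $e^{-\Omega(a_c)}$, so a union bound covers every strategy.

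### 4.2 Proof of Theorem 1

We may assume that $\epsilon<1$ and that no pair is probed twice. A node is *read in $G_i$* when its $G_i$-copy first occurs in a probe. Within a probe, the $G_1$-read comes first. Let $S$ be the set of nodes read in at least one graph, and $U$ the set read in both.

Let $m=\lceil2a_c\rceil$. Stop the run after any probe that makes $|U|\ge m$ or $\Psi(\mathcal Z)>w$. There are then at most $\ell=2(m+w+2)=O(a_c)$ reads. Unless we say "current", $S$ and $U$ refer to the end of the stopped run. Our main task is to show that $|U|<m$ w.h.p.

Partition the nodes unread in $G_i$ into *classes*, according to their sets of $G_i$-neighbours read in $G_i$. Write $C_i(\emptyset)$ and $C_i(x)$ for the classes where this set is empty or $\{x\}$. Once $x$ is read in $G_i$, the class $C_i(x)$ can only shrink. A non-seed read from a class of these two kinds is *blind*.

**Lemma 1.** *Given the graphs, the seeds and the past, including the identities of the read nodes, each non-seed read returns a uniform member of its class, independently of the naming of the other graph. Moreover, the run can be coupled with a uniform order $\prec$ on $[n]$, independent of the graphs and seeds, so that each non-seed $G_1$-read returns the $\prec$-first member of its class.*

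*Proof.* The namings consistent with the past are exactly those that give each read node its known name and map each class onto a known set of names. The two namings remain independent and uniform under these constraints. This proves the first claim.

Now generate the run one read at a time. For a $G_1$-read take the $\prec$-first member of the requested class, and sample everything else from its conditional law. The members of a current class have always shared a class and have never been drawn. Permuting their positions in $\prec$ therefore leaves the past unchanged, so the first member is uniform. ∎

**Exceptional nodes.** List $S$ as $y_1,y_2,\dots$ in order of first read, and take the table of this exploration of $G$, with $\ell$ columns. Let $r(z)$ be the sum of row $z$. Put
$$b_k=\#\{z:I_k(z)=1,\ r(z)\ge2\},\qquad r_3=\sum_z r(z)\mathbf 1\{r(z)\ge3\}.$$
Each $b_k$ is binomial with mean at most $n\ell p^2=O(1)$, and $\mathbb E r_3\le3n\binom\ell3p^3$. Hence
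$$\sum_k b_k\le\sum_kb_k^2\lesssim a_c,\qquad r_3\lesssim a_c/d,\qquad\sum_zr(z)\lesssim n/d.\tag{2}$$

The *parents* of $z\in S$ are its $G$-neighbours that precede it in the list. The parents of $z\notin S$ are all its $G$-neighbours in $S$. Their number satisfies $\operatorname{par}(z)\le r(z)$. For a set $B$ we thus have
$$\operatorname{par}(B):=\sum_{z\in B}\operatorname{par}(z)\le2|B|+r_3.\tag{3}$$

Call $x\in S$ *heavy* if at least $\sqrt d$ of its $G$-neighbours $z$ satisfy $z\in S$ or $r(z)\ge2$. Also call it heavy if, for some $i$, it belongs to $V_i$ and has $G_i$-degree below $D/2$. Let $Y$ be the set of heavy nodes.

At most $\ell+\sum b_k$ edges lie inside $S$, and at most $\sum b_k$ edges go from $S$ to outside nodes with $r\ge2$. The expected number of nodes of low degree is $ne^{-\Omega(d)}$. Thus $|Y|\lesssim a_c/\sqrt d$.

A member of $C_i(x)$ is *tangled* if it is in the current $S$, or has a $G$-neighbour there other than $x$. For $C_i(\emptyset)$, omit "other than $x$". A blind read is *lucky* if it returns a tangled node from a class whose tangled fraction is at most $4\sqrt d/D$. By Lemma 1, the number of lucky reads is $\lesssim a_c/\sqrt d$.

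If $x\notin Y$, then $C_i(x)$ always meets this bound on the fraction. Indeed, all but $\sqrt d$ of the $G_i$-neighbours of $x$ lie outside $S$ and have $r=1$, so they stay in the class and are never tangled. By (2), w.h.p. the classes $C_i(\emptyset)$ always meet the bound too, and we assume this below.

Let $X_0$ consist of:

- the heavy nodes and the nodes returned by lucky reads;
- the nodes with $r\ge3$;
- the nodes with $r\ge2$ and a heavy parent;
- the seeds that have a parent.

By Cauchy–Schwarz, the third group has size at most $(|Y|\sum b_k^2)^{1/2}\lesssim a_cd^{-1/4}$. The fourth has expected size at most $a^2p=O(a_c/d)$. Let $X$ consist of $X_0$ and the parents of its nodes. By (3),
$$|X|+\operatorname{par}(X)\lesssim a_cd^{-1/4}.\tag{4}$$

**Lemma 2.**

*(i) If $c\in S\setminus X_0$ is first read in $G_i$, every parent of $c$ is a $G_i$-neighbour already read in $G_i$.*

*(ii) If $z\notin X$ is a $G$-neighbour of $x\in Y$, then $x$ is its only parent.*

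*(iii) Let $z\notin X$ be a parent of $c$, and let $c$ be read in $G_j$ while $z$ is unread in $G_j$. Then $c$ was read earlier in the other graph, and $cz$ is an edge of that graph.*

*Proof.* (i) A seed outside $X_0$ has no parent. If a non-seed read is not blind, $c$ has two parents of the stated kind, and $r(c)\le2$ excludes any others. If the read is from $C_i(x)$ with $x$ heavy, then $r(c)=1$. Any other blind read is not lucky, so $c$ is not tangled.

(ii) Since $Y\subseteq X_0$, the node $z$ is not a parent of $x$. So $x$ is a heavy parent of $z$, and $r(z)=1$.

(iii) We have $c\notin X_0$. By (i), its first read cannot be in $G_j$, and (i) then gives the edge. ∎

**Lemma 3.** *Every non-seed $z\in U\setminus X$ satisfies at least one of the following.*

*(a) Two $H$-neighbours of $z$ entered $U$ before $z$.*

*(b) A heavy $H$-neighbour $x$ entered $U$ before $z$, and the two reads of $z$ were from $C_1(x)$ and $C_2(x)$.*

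*Proof.* Let $z$ be read first in $G_i$ and then in $G_j$. Consider any $G_j$-neighbour $c$ that is read in $G_j$ before $z$ is. One of $c,z$ is a parent of the other. By Lemma 2(i) or 2(iii), $cz\in H$ and $c$ entered $U$ before $z$. If the second read of $z$ is not blind, this gives (a).

If it is blind, then $z$ is tangled and the read is not lucky. So the read is from $C_j(x)$ with $x$ heavy. By Lemma 2(ii) and 2(i), the first read was from $C_i(x)$. This gives (b). ∎

For a heavy $x$ read in $G_1$, let $k(x)$ be the number of reads from $C_1(x)$. Call a $G_1$-neighbour of $x$ *skipped* if it was not drawn from $C_1(x)$ and is not in $C_1(x)$ at the end. Let $k_x$ be $k(x)$ plus the number of skipped neighbours. For other heavy nodes put $k_x=0$. By Lemma 1, every node drawn from $C_1(x)$ is among the $\prec$-first $k_x$ nodes of $\Gamma_1(x)$.

**Lemma 4.** *Let $h=a_cd^{-1/5}$. W.h.p. $|X|\le h$ and $\sum_{x\in Y}k_x\le w+h$.*

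*Proof.* The first bound follows from (4).

At most $d^{1/4}$ reads are made from $C_1(x)$ while its size is at most $d^{1/4}$. Any other read from it belongs to a correct probe with conditional probability at most $d^{-1/4}$. So the number of reads counted by $\sum k(x)$ that belong to correct probes is $\lesssim a_cd^{-1/4}$. At most $w+1$ belong to wrong probes.

It remains to count skipped neighbours. Those in $X$ contribute at most $2\operatorname{par}(X)$. A skipped neighbour $z\notin X$ of $x$ has $x$ as its only parent, so it is counted once and is not a seed. There are two cases.

- If $z\in U$, it does not satisfy (b), so it satisfies (a).
- If $z\notin U$, it is unread in $G_1$, since otherwise Lemma 2(i) shows that it was drawn from $C_1(x)$. So it has a second $G_1$-neighbour $c$ read in $G_1$. Then $z$ is a parent of $c$, and $c\in U$ by Lemma 2(iii).

For $z\in U$, let $e(z)$ count its $G$-neighbours that entered $U$ before it. Let $e_{\rm out}$ count the edges from a node of $U$ to a parent outside $U$. Counting the edges inside $U$ in two ways gives
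$$\operatorname{par}(U)=\sum_{z\in U}e(z)+e_{\rm out}.$$
Therefore
$$\sum_{z\in U\setminus X}\bigl(e(z)-\operatorname{par}(z)\bigr)+e_{\rm out}\le\operatorname{par}(X).$$
Every summand is nonnegative by Lemmas 2(ii) and 3. In both cases above, $z$ contributes at least one to the left side. Now apply (4). ∎

A *plan* is any choice of sets $Y\subseteq X\subseteq[n]$ with $|X|\le h$, together with integers $k_x\ge0$ for $x\in Y$ whose sum is at most $w+h$. Given a plan, call $z\notin Y$ *selected* if it has exactly one $G_1$-neighbour $x$ in $Y$ and is among the $\prec$-first $k_x$ nodes of $\Gamma_1(x)$. Let $W$ be the set of selected $z$ with $xz\in H$. Let $A$ consist of the seeds, $X\cap V_0$ and $W$.

**Lemma 5.** *W.h.p., for every plan, the closure of $A$ has fewer than $m$ nodes.*

*Proof.* Fix a plan. Given $G_1$, $\prec$ and $V_2\cap Y$, there are at most $w+h$ selected nodes. They belong to $W$ independently, each with probability at most $ts$. So $|A|\le(1-\epsilon/2)a_c$, except with probability $e^{-\Omega(a_c)}$.

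Next condition instead on $V_1,V_2,\prec$, the seeds and the edges at $Y\setminus V_0$. We may assume $|V_0|\le(1+\epsilon/8)N$, which holds w.h.p. and does not depend on the plan. Explore $H$ by first exposing everything at $Y\cap V_0$, which determines $A$. Then expose the other nodes of the closure as they are found.

If the closure has at least $m$ nodes, then at least $m-|A|$ rows have two or more ones in the first $m$ columns. The number of such rows is binomial with mean at most
$$|V_0|m^2q^2/2\le(1+\epsilon/4)a_c .$$
It reaches $(1+\epsilon/2)a_c$ with probability $e^{-\Omega(a_c)}$.

Finally, $n/h=d^{O(1)}$, so there are $e^{O(h\log d)}=e^{o(a_c)}$ plans. Since $a_c\to\infty$, a union bound completes the proof. ∎

By Lemma 4 the run defines a plan. Every node satisfying Lemma 3(b) lies in its set $W$, by Lemma 2(ii). Induction on the order of entry now puts $U$ inside the closure of $A$. Hence $|U|<m$ w.h.p.

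So w.h.p. either $\Psi(\mathcal Z)>w$, or the stopped run is the whole run and $\Lambda(\mathcal Z)\le|U|<2a_c$. In the latter case, (2) shows that the number of nodes of $G_1$ outside $C_1(\emptyset)$ is $\lesssim n/d$. The names inside $C_1(\emptyset)$ are uniformly permuted, so the output matches at most one of its nodes correctly in expectation. Thus $\Lambda(\mathcal M)\le n/\sqrt d$ w.h.p. This proves Theorem 1. ∎

## 5. PERFORMANCE OF OpenAndGrow

**THEOREM 2.** *Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/6)$. Let $n^{-1}\ll p\le n^{-5/6-\delta}$ and $1\le a\le a_c$. Assume that $a\ge3a_c/\lambda$ or that $d\ge(\log n)^{20}$. Then w.h.p. OpenAndGrow returns a matching with*
$$\Lambda(\mathcal M)=nt^2\pm o(n),\qquad a+\rho\,\Psi(\mathcal M)\le(1+2\epsilon)a_c .$$
*W.h.p. its running time is polynomial if $a\ge\min(3a_c/\lambda,\,n^{1/3})$, and $\exp(O(n^{1/3}\log n))$ otherwise.*

### 5.1 Sketch of the Proof

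The pilots depend on the graphs, so we prove statements that hold for all choices of pilots at once. Each round of step 4 multiplies our bound on its errors by a constant. The correct pairs need only $O(\log\log d)$ rounds to spread. Ignite finds the pilots by repeatedly enlarging a mostly correct matching, using paths that appear in both graphs.

We use two standard bounds [6]. Take a family of edge sets in a binomial random graph, and let $\theta$ be the expected number that are present. Then
$$\mathbb P(f\text{ pairwise disjoint members are present})\le(e\theta/f)^f.\tag{5}$$
Let $\Delta$ be the expected number of ordered pairs of distinct, intersecting members that are both present. Janson's inequality says that no member is present with probability at most $e^{-\theta+\Delta/2}$.

### 5.2 Proof of Theorem 2

Put $\gamma=\min(\delta,1/60)$ and $K=\lceil a_cd^{-\gamma}\rceil$. For large $n$ we have $K\ge k$ and $K\ge n^{5\delta}d^4$.

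**Lemma 6.** *W.h.p. step 2 makes at most $K$ matches, and:*

*(P1) $|F_1|,|F_2|\le(1+o(1))kD$;*

*(P2) $|\mathcal C_{\mathcal P}|\le n$;*

*(P3) at most $\epsilon k/8$ pilots are wrong, and the $G$-degrees of their nodes sum to at most $K$.*

If the pilots are random seeds, (P3) is trivial and (P1) follows from Chernoff's bound. Markov's inequality gives (P2), since $\mathbb E|\mathcal C_{\mathcal P}|=O(kd^2)=O(n/d)$. The other case is proved in Section 5.3.

**Lemma 7.** *W.h.p. step 4 makes at most $a_cd^{-\gamma/2}$ wrong matches.*

*Proof.* Fix an integer $K'\ge K$, a matching $\mathcal P$ of $k$ pairs, and a matching $\mathcal W$ of at most $K'$ pairs. There are at most $n^{5K'}$ choices of $(\mathcal P,\mathcal W)$. Condition on $V_1,V_2$ and on all edges at the set $B$ of nodes of $\mathcal P$. Assume (P2) and (P3), which are now determined.

Let $\mathcal C^*$ consist of $\mathcal C_{\mathcal P}$, $\mathcal W$ and all correct pairs, so that $|\mathcal C^*|\le3n$. Consider any matching of wrong pairs $[u,v]$ supported by $\mathcal C^*$, with $u\notin F_1$ and $v\notin F_2$. Each of its pairs has a *witness* $\{ui,ui',vj,vj'\}\subseteq E(G)$.

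None of $i,i',j,j'$ is the node of a correct pilot, because $u\notin F_1$ and $v\notin F_2$. So if the witness meets $B$, then $u$ or $v$ lies in $B$ or is adjacent to a node of a wrong pilot. This accounts for at most $4k+2K\le6K$ pairs.

The other witnesses lie in the unexposed graph $G-B$. Their four edges are distinct unless $v\in\{i,i'\}$ and $u\in\{j,j'\}$, in which case there are three edges. The expected number of witnesses is therefore at most
$$n^2(3n)^2p^4+4(3n)^2p^3\le10d^4 .$$
Every edge of a witness touches its own pair, and a node lies in at most two pairs of a matching. So a witness shares edges with at most 12 others, and any $13f$ witnesses include $f$ disjoint ones.

Take $f=\lceil2K'/\delta\rceil$. By (5), the probability of $f$ disjoint witnesses is at most $n^{-4\delta f}\le n^{-8K'}$. Sum over $\mathcal P,\mathcal W$ and $K'$. W.h.p. every matching of the kind considered has at most $C_0K'$ pairs, where $C_0$ depends only on $\delta$.

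Apply this to each round, with $\mathcal W$ the wrong pairs of the earlier rounds. The total is at most $(C_0+1)^RK\le a_cd^{-\gamma/2}$. ∎

Call a node a *filler* if one of its names is at most $n/d$. Only $O(a_c)$ matches precede step 4, so every partner used for a left-over node is a filler.

**Lemma 8.** *W.h.p. the following holds for all $Y\subseteq V_0$ with $(1-\epsilon/8)k\le|Y|\le k$, and all $Q$ with $|Q|\le a_cd^{-\gamma/3}$. Let $A$ consist of the seeds and $\Gamma_H(Y)$, with $Y$ removed. Let $\Pi$ be $V_0$ without $Q$, $Y$, $\Gamma(Y)$, the seeds and the fillers. Start with $A$ active, and in each round activate all nodes of $\Pi$ that have two active $H$-neighbours. Then $(1-o(1))N$ nodes of $\Pi$ are active after $R$ rounds.*

*Proof.* Condition on $V_1,V_2$, the names and the seeds, with $|V_0|=(1+o(1))N$. There are $e^{o(a_c)}$ choices of $(Y,Q)$, so it suffices to fix one and obtain failure probability $e^{-\Omega(a_c)}$. Each estimate below has this failure probability by Chernoff's bound.

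Expose the edges at $Y$. By the choice of $k$, we have $|A|\ge(1+\epsilon/2)a_c$ and $|\Pi|=(1-o(1))N$. Explore $H-Y$ in order of activation. Let $\Phi(\tau)$ count the rows in $\Pi$ with at least two ones in the first $\tau$ columns. The number $T_g$ of active nodes after round $g$ satisfies $T_{g+1}=|A|+\Phi(T_g)$.

Choose a constant $\eta\in(0,1/6)$ with $(1+\epsilon/2)(1-3\eta)\ge(1+\eta)^2$. For $a_c\le\tau\le\eta/q$, the binomial variable $\Phi(\tau)$ has mean at least $(1-2\eta)\tau^2/(4a_c)$. Summing the tail bounds, we get $\Phi(\tau)\ge(1-3\eta)\tau^2/(4a_c)$ for all these $\tau$ at once. By the AM–GM inequality,
$$T_{g+1}\ge\max\{(1+\eta)T_g,\ T_g^2/(8a_c)\}\qquad\text{while }T_g\le\eta/q .$$
Since $\eta/q=2\eta\lambda a_c$, this range is passed in $O(\log\log d)$ rounds. One round later, at least $\eta^2N/5$ nodes are active.

The number of rows with fewer than two ones in the first $\lceil\eta^2N/5\rceil$ columns has mean $Ne^{-\Omega(\lambda)}$, so it is at most $N/\lambda$. One more round activates all the other rows. ∎

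Take $Y$ to be the nodes of the correct pilots. Let $Q$ contain the nodes matched in step 2, the nodes of wrong pilots and their $G$-neighbours, and the nodes wrongly matched in step 4. Lemmas 6 and 7 show that Lemma 8 applies.

Each node of $A$ gives a correct pair of $\mathcal C$. Each node of $\Pi$ is unmatched when step 4 begins and is never matched wrongly. By maximality and induction, a node activated in round $g$ is correctly matched by round $g$. Hence $\Lambda(\mathcal M)=N\pm o(n)$. Finally,
$$\Psi(\mathcal M)\le K+k+(1+o(1))kD+a_cd^{-\gamma/2}=\frac{a_c-a+\epsilon a_c}{\rho}+o(a_c).$$
Steps 1, 3 and 4 take polynomial time. It remains to describe and analyse Ignite.

### 5.3 Ignite: Pilots from a Single Seed

Assume $d\ge(\log n)^{20}$. W.h.p. all degrees in $G$ are at most $2d$, all degrees in $G_1,G_2$ are $(1+o(1))D$, and $|V_0|=N(1+O(n^{-1/3}))$.

The *rungs* are the number $19/8$ and the numbers $j+\frac18$ and $j+\frac38$ for integers $j\ge3$. For a rung $\xi$, put $m_\xi=\lceil N\lambda^{-\xi}\rceil$ and $L=\lceil\xi\rceil$. For $\xi>3$, let $\xi^-$ be the next smaller rung.

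Let $\mathcal N$ be a matching with $m_\xi$ pairs. It is only held in memory, and need not be part of $\mathcal M$. A *link* joins two of its pairs, $[y,y']$ and $[z,z']$. It consists of a path from $y$ to $z$ in $G_1$ and a path from $y'$ to $z'$ in $G_2$, both of length $L$. Its *tag* is the pair formed by the second nodes of the two paths. All links are visible once the balls of radius $\lfloor(L-1)/2\rfloor$ around the nodes of $\mathcal N$ are open.

A set of links is a *system* if no two join the same two pairs and, within each graph, their paths have disjoint interiors and no common edge. The tags of a system form a matching.

**Lemma 9.** *W.h.p. the following holds for every rung $\xi>3$ with $m_\xi\ge\lambda n^{1/40}$, and every matching $\mathcal N$ with $m_\xi$ pairs.*

*(a) If at least half of $\mathcal N$ is correct, every maximal system has at least $m_{\xi^-}$ links.*

*(b) In every system of $m_{\xi^-}$ links, the fraction of wrong tags is at most $4L\lambda^{-1/8}=o(1)$.*

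*Proof.* Write $m=m_\xi$, $m'=m_{\xi^-}$ and $\kappa=m\lambda^L/N$. Up to factors $1+o(1)$, the pair $(\kappa,m'/m)$ equals $(\lambda^{5/8},\lambda^{1/4})$ or $(\lambda^{7/8},\lambda^{3/4})$. Also $L=o(\log n)$. Consequently
$$m\kappa\gg Lm'\log n,\qquad L\kappa/\lambda=o(1),\qquad\kappa^2\le2m'n^{-1/40}.\tag{6}$$

(a) Suppose a maximal system has fewer than $m'$ links. Let $T$ be the nodes of $\lceil m/2\rceil$ correct pairs of $\mathcal N$. Let $Q$ be the nodes on the paths of the system, and $E$ the pairs of nodes of $T$ that are already joined. Then $H$ has no path of length $L$ whose interior avoids $T\cup Q$ and whose ends lie in $T$ and do not form a pair of $E$.

Given $V_0$, fix $(T,Q,E)$, for which there are $n^{O(Lm')}$ choices. Since $m'=o(m^2)$ and $L^2m'=o(N)$, the expected number of such paths is $\theta\ge(1-o(1))m\kappa/8$.

To bound $\Delta$, fix one such path $P$, and let $P'\ne P$ share an edge with it. Cut the edges of $P'\setminus P$ into segments at the nodes of $P$. Each segment has length at most $L-1$, starts on $P$, and ends on $P$ or in $T$. The expected number of such segments is at most
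$$(L+1)(|T|+L+1)\sum_{i=1}^{L-1}|V_0|^{i-1}q^i=O(L\kappa/\lambda)=o(1).$$
The segments and the ends of $P'$ determine $P'$, by degree parity along $P$. Given the segments, there are at most four choices of ends, because the only nodes of $T$ on $P$ are its ends. Summing over the number of segments gives $\Delta=o(\theta)$.

By Janson's inequality, no such path exists with probability at most $e^{-m\kappa/10}$. By (6), we can take a union bound over $(T,Q,E)$ and the rungs.

(b) Fix $\mathcal N$ and put $\beta=d^L/n$. The expected number of $G$-paths of length at most $L$ between two given nodes is at most $2\beta$.

If the paths $P,P'$ of a link have the same edges, its tag can be wrong only when it joins $[y,z]$ to $[z,y]$. A system has at most $m$ such links. If their edge sets differ, then $P\cup P'$ contains one of the following witnesses.

- If the paths have the same ends: $P$, together with an edge-disjoint path between two of its nodes.
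- If an end of $P'$ is an interior node of $P$: the path $P$ alone, passing through this prescribed node.
- Otherwise an end of $P'$ is off $P$. Take $P$, together with the part of $P'$ from that end until it first meets $P$ or finishes.

For two given pairs of $\mathcal N$, the expected number of witnesses is $O(L^2\beta^2+L\beta/n)=O(L^2\beta^2)$. Since $(d/\lambda)^L=n^{o(1)}$, we have $m\beta=\kappa n^{o(1)}$. By (6), the total expectation is at most $m'n^{-1/40+o(1)}$.

Take $f=\lceil\lambda^{-1/8}m'\rceil$, and note that $\lambda^{1/8}\le n^{1/48}$. By (5), the probability of $f$ disjoint witnesses is at most $n^{-f/250}$. As $f\gg m$, we can take a union bound over the at most $n^{2m}$ matchings and the rungs.

A link of a system shares edges of $G$ with at most $2L$ others. So the number of wrong tags is at most $(2L+1)f+m\le4L\lambda^{-1/8}m'$. ∎

Put $\nu=\log N/\log\lambda$, so that $\nu\ge6+36\delta$ for large $n$. Let $r_0=\lfloor\nu/3\rfloor$. Let $\xi_0$ be the smallest rung with $m_{\xi_0}\le(\lambda/2)^{r_0}$, and put $j_0=\lfloor\xi_0\rfloor$.

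**Algorithm 2: Ignite**

1. Open the balls of radius $r_0+\lfloor j_0/2\rfloor$ around one seed.
2. Search the matchings of $m_{\xi_0}$ pairs between the two balls of radius $r_0$. Take one for which a greedily built system reaches $m_{\xi_0^-}$ links. Let $\mathcal N$ be their tags, and set $\xi=\xi_0^-$.
3. While $\xi>3$: open the balls of radius $\lfloor(L-1)/2\rfloor$ around $\mathcal N$, greedily build a system of $m_{\xi^-}$ links, replace $\mathcal N$ by its tags, and replace $\xi$ by $\xi^-$.
4. Return $k$ random pairs of $\mathcal N$.

If $a\ge n^{1/3}$, skip steps 1 and 2, and start step 3 at $\xi_0$ with $m_{\xi_0}\le n^{1/3}$ seeds.

*Proof of Lemma 6 for Ignite.* We have $r_0\ge\max(2,2\nu/9)$, and consecutive rungs differ by at most $3/4$. Hence
$$m_{\xi_0}\ge\lambda^{r_0-3/4}n^{-o(1)}\ge\lambda^{1+r_0/8}n^{-o(1)}\ge\lambda n^{1/40}.$$
Also $\xi_0\ge2\nu/3>4$. So Lemma 9 applies to every stage.

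W.h.p. the $H$-ball of radius $r_0$ around the seed has at least $(\lambda/2)^{r_0}$ nodes, since each level grows by a factor $\lambda/2$ except with probability $e^{-\Omega(\lambda)}$. By Lemma 9(a), the search in step 2 succeeds. By Lemma 9(b), most of its tags are correct, whichever matching it finds. The same two statements carry step 3 down to the last rung.

The final $\mathcal N$ has $m_{19/8}\gg k$ pairs, of which a fraction at most $16\lambda^{-1/8}$ are wrong. So w.h.p. at most $kd^{-1/9}$ pilots are wrong. With the degree bounds, this gives (P1)–(P3).

It remains to count the matches. For some constant $C$, step 3 makes at most
$$\sum_{j\ge3}C^jN\lambda^{-j-1/8+\lfloor j/2\rfloor}=O(a_c\lambda^{-1/8})$$
of them. Step 1 makes at most $\lambda^{r_0+\lfloor j_0/2\rfloor+o(\nu)}$. The rung $j_0-5/8$ is smaller than $\xi_0$, so $j_0\le\nu-r_0+5/8+o(\nu)$.

- If $\nu\le7$, then $r_0=2$ and $j_0\le5$. The exponent is at most $4+o(1)\le\nu-2-35\delta$.
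- If $\nu>7$, the exponent is at most $2\nu/3+5/16+o(\nu)\le\nu-2-1/50$.

Since $\lambda^{\nu-2}=2a_c$, the total is at most $K$. ∎

Each node starts at most $(2d)^L\le n^2$ paths of length $L$, so greedy systems take polynomial time to build. Step 2 examines at most $n^{2n^{1/3}}$ matchings. This gives the stated running times and completes the proof of Theorem 2. ∎

## 6. CONCLUSION

Under the assumptions of Theorem 2, the exchange of errors for seeds introduced in [9] has the exact rate (1) among probing algorithms. At one end, NoisySeeds is optimal. At the other, a single seed is enough and costs $(1+o(1))a_c/(ts)$ errors, a fraction of order $(np)^{-2}$ of the matching.

Three questions remain open. We do not know whether the one-seed bound can be attained in polynomial time, or whether (1) holds with no seed at all. We also do not know how the trade-off changes when node degrees can be looked up for free.

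## 7. REFERENCES

[1] O. Angel and B. Kolesnik. Large deviations for subcritical bootstrap percolation on the random graph. arXiv:1705.06815.

[2] A. Coja-Oghlan, U. Feige, M. Krivelevich and D. Reichman. Contagious sets in expanders. arXiv:1306.2465.

[3] J. Ding and H. Du. Matching recovery threshold for correlated random graphs. arXiv:2205.14650.

[4] J. Ding and Z. Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. Preprint, 2023.

[5] D. Gamarnik, M. Z. Rácz and G. Schoenbach. Optimal hardness of online algorithms for large common induced subgraphs. arXiv:2605.03893.

[6] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

[7] S. Janson, T. Łuczak, T. Turova and T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. *Ann. Appl. Probab.*, 22(5):1989–2047, 2012.

[8] M. Kang and T. Makai. Bootstrap percolation on $G(n,p)$ revisited. arXiv:1605.02995.

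[9] E. Kazemi, S. H. Hassani and M. Grossglauser. Growing a graph matching from a handful of seeds. *PVLDB*, 8(10), 2015.

[10] R. J. Lipton. The beacon set approach to graph isomorphism. Technical report, Yale University, 1978.

[11] C. Mao, Y. Wu, J. Xu and S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. arXiv:2209.12313.

[12] E. Mossel and J. Xu. Seeded graph matching via large neighborhood statistics. arXiv:1807.10262.

[13] L. Yartseva and M. Grossglauser. On the performance of percolation graph matching. In *COSN*, pages 119–130, 2013.

[14] L. Yu, J. Xu and X. Lin. Graph matching with partially-correct seeds. *J. Mach. Learn. Res.*, 22, 2021.
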